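# Fingerprinting with Uncut Control Runs: The Exact Price of Estimating Internal Variability in Detection and Attribution of Climate Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal fingerprinting regresses an observed climate record on noisy simulated signals and takes the error covariance from long control simulations. Current theory cuts these simulations into $m$ segments and treats them as independent, so that a record with $S$ grid boxes and $T$ time steps has aspect ratio $ST/m$. This paper determines what can be achieved when the runs are left whole. For stationary Gaussian variability, with arbitrary spatial dependence and no bound on the condition number, the minimax factor by which covariance estimation inflates the asymptotic variance of a scaling factor is $1/(1-\tau S/m)$. Here $\tau$ is an explicit measure of persistence, at most 2 when the memory is no longer than the record. With independent segments the minimax factor is $1/(1-TS/m)$, even if stationarity is known. Both lower bounds hold for all estimators. The first is attained, without knowledge of $\tau$, by a weight matrix computed from a concave program. The same program gives a consistent variance estimator and valid confidence intervals, also under linear shrinkage and with runs pooled from different climate models.

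## 1 Introduction

Statements that attribute observed warming to human activity rest on detection and attribution analyses. The standard tool is optimal fingerprinting, in which the observed record is regressed on the simulated responses to a few external forcings. The regression coefficients are called scaling factors, and the conclusions are read from their confidence intervals. These intervals must therefore be both short and valid.

The method began as generalized least squares (Allen and Tett, 1999). It moved to total least squares (TLS) once the noise in the simulated responses was taken into account (Allen and Stott, 2003). Both versions require the covariance matrix $\Sigma$ of internal variability. For $S$ grid boxes and $T$ time steps its dimension is $N=ST$. It is usually estimated by cutting unforced control simulations into $m$ segments as long as the record, and $m$ is often smaller than $N$.

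Much work has gone into living with this shortage. Ribes et al. (2009) introduced linear shrinkage, and Li et al. (2023) nonlinear shrinkage. Li and Li (2025), the starting point of this paper, obtained a consistent variance estimator for linear shrinkage when $N/m\to c$ and used it to select the best weight in that family. They left open the choice of temporal and spatial resolution and the treatment of differences among climate models. Later papers study polynomial shrinkage with a variance inflation factor, latent factor models, and whether prewhitening helps at all (Li and Li, 2026a,b; Qiu et al., 2026).

The shrinkage theory takes the segments to be independent replicates. However, cutting a run is justified by stationarity, and under stationarity every window of length $T$ is a replicate. Ma et al. (2023) use stationarity in an estimating equation whose weight omits temporal correlation; see also Li et al. (2025). Overlapping segments have also been used in practice, where they are credited with about 1.5 times the degrees of freedom of disjoint ones (e.g., Tett et al., 2002). None of this identifies what the runs are worth. *How close can any method come to the precision of fingerprinting with known $\Sigma$, given a control simulation of a given length, and which method gets there?*

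We answer this question with the exact constant. The contribution has two parts.

First, we construct a weight matrix from all $n\approx mT$ overlapping windows. Dependence between windows distorts the inverse sample covariance differently at different frequencies. We remove the distortion with a Toeplitz weighting of the windows, found by maximizing a concave function. The resulting TLS estimator has at most $1/(1-\tau N/n)$ times the asymptotic variance of TLS with known $\Sigma$. Its variance is estimated consistently from the same runs.

Second, we prove that no estimator has a smaller worst-case factor. For $m$ independent segments the corresponding factor is $1/(1-N/m)$, even when stationarity is known. Since $N/n\approx S/m$ and $N/m=TS/m$, leaving the runs whole replaces $T$ by $\tau$.

The factor $1/(1-N/m)$ for an inverted sample covariance is classical (Reed et al., 1974). Loubaton and Mestre (2017) found deterministic equivalents for window matrices of mutually independent series. Atanasov et al. (2024) corrected cross-validation for correlated samples with separable covariance. Our weighting is a matrix version of the leverage corrections discussed by MacKinnon and White (1985), and of the debiasing of Niu et al. (2025), who treat independently sampled rows with known or approximated leverage scores. Here the covariance is not separable, and the dependence is unknown. The main probabilistic tool is the intrinsic freeness theory of Bandeira et al. (2023).

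Section 2 presents the method and the theorems. Section 3 describes their consequences for temperature studies, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2 Methodology

We use the errors-in-variables model

$$Y=X\beta+\epsilon,\qquad \tilde X_i=X_i+\eta_i,\quad i=1,\dots,p. \tag{1}$$

Here $Y\in\mathbb R^N$ is the observed record, $X=(X_1,\dots,X_p)$ holds the unknown fingerprints, and $\tilde X$ holds the ensemble means. The errors $\epsilon\sim\mathcal N(0,\Sigma)$ and $\eta_i\sim\mathcal N(0,D_{ii}\Sigma)$ are independent, and $\Sigma$ is positive definite. The known diagonal matrix $D$ contains the reciprocal ensemble sizes, so $0\prec D\preceq I$.

There are $K$ control runs, independent of each other and of (1). Run $k$ consists of $n_k+T-1$ consecutive terms of a centered stationary Gaussian sequence $U_{k,t}\in\mathbb R^S$. Its windows and their autocovariances are

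$$Z_{k,t}=(U_{k,t-T+1}^\top,\dots,U_{k,t}^\top)^\top,\quad 1\le t\le n_k,\qquad \Gamma_k(j)=\operatorname{Cov}(Z_{k,t+j},Z_{k,t}).$$

Let $n=\sum_k n_k$, and let $Z$ be the $N\times n$ matrix of all windows. We assume that

$$\Sigma=\sum_k (n_k/n)\,\Gamma_k(0).$$

This holds if every model reproduces the observed variability. It also allows the models to differ, provided their pooled covariance is correct. Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ell_{\min}$ is the smallest eigenvalue.

### 2.1 Optimal Fingerprinting with Known Covariance

The TLS estimator with weight $W$ minimizes

$$\frac{(Y-\tilde X\beta)^\top W(Y-\tilde X\beta)}{1+\beta^\top D\beta}. \tag{2}$$

For $\lambda\ge0$, put

$$W_\lambda=(\Sigma+\lambda I)^{-1},\quad F=X^\top W_\lambda X,\quad s^2=1+\beta^\top D\beta,\quad D_\beta=(D^{-1}+\beta\beta^\top)^{-1}.$$

With the infeasible weight $W_\lambda$, the asymptotic covariance is (Li et al., 2023)

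$$\Xi_*(\lambda)=s^2F^{-1}\Big[X^\top W_\lambda\Sigma W_\lambda X+\operatorname{tr}\{(W_\lambda\Sigma)^2\}D_\beta\Big]F^{-1}.$$

Classical optimal fingerprinting is the case $\lambda=0$, and $\Xi_*(0)$ is our benchmark.

### 2.2 Weight Matrix from Overlapping Windows

Choose an integer bandwidth $b$. Let $\mathcal A$ be the linear space of block diagonal $n\times n$ matrices whose $k$th block has size $n_k$, is symmetric Toeplitz, and vanishes beyond lag $b$. For positive definite $A$, define

$$\hat\Sigma(A)=\frac1n ZA^{-1}Z^\top+\lambda I,\qquad Q(A)=\log\det\hat\Sigma(A)+\log\det A-\operatorname{tr}A .$$

The function $Q$ is concave, as shown in Section A.3. Set

$$\hat A=\arg\max_{A\in\mathcal A,\ A\succ0}Q(A),\qquad \hat W=\hat\Sigma(\hat A)^{-1},\qquad \tilde\Sigma=\frac1nZ\hat A^{-2}Z^\top. \tag{3}$$

The program has $K(b+1)$ unknowns. The matrix $\hat W$ serves as the weight, and $\tilde\Sigma$ is used only for the variance.

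Let $\hat\beta$ minimize (2) with $W=\hat W$, and let $\hat\mu$ be the minimum value. Put

$$\hat s^2=1+\hat\beta^\top D\hat\beta,\qquad \hat M=\tilde X^\top\hat W\tilde X-\hat\mu D,\qquad \hat X=\tilde X+(Y-\tilde X\hat\beta)\hat\beta^\top D/\hat s^2 .$$

The covariance estimator is

$$\hat\Xi=\hat s^2\,\hat M^{-1}\hat X^\top\hat W\tilde\Sigma\hat W\hat X\,\hat M^{-1}. \tag{4}$$

Under the assumptions below, these quantities exist with probability tending to one. They may be defined arbitrarily otherwise.

If the columns of $Z$ are independent and $b=0$, then for $K=1$ the matrix $\hat A$ is a scalar. The weight is then a linear shrinkage weight, and $\hat A^{-2}$ is the correction factor $\{1+(N/m)\Theta_1\}^2$ of Li and Li (2025).

### 2.3 Asymptotic Variance and Confidence Intervals

Define the persistence $\tau$ and the effective aspect ratio $d(\lambda)$ by

$$\tau=\max_{k,\theta}\frac1N\sum_{j\in\mathbb Z}\operatorname{tr}\{\Sigma^{-1}\Gamma_k(j)\}\cos j\theta,\qquad d(\lambda)=\max_{k,\theta}\frac1n\sum_{j\in\mathbb Z}\operatorname{tr}\{W_\lambda\Gamma_k(j)\}\cos j\theta .$$

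Thus $\tau$ is the peak of the average spectrum of the whitened windows, and $d(0)=\tau N/n$.

The numbers $p$, $K$ and $C_0\ge3$ are fixed. Everything else may change as $n\to\infty$.

**Assumption 1.** For some $q\ge1$ and all $j,k$, $\ \|\Sigma^{-1/2}\Gamma_k(j)\Sigma^{-1/2}\|\le C_0\exp(-|j|/q)$.

**Assumption 2.** $N\to\infty$, $\ N\le C_0n$, $\ n_k\ge n/C_0$, $\ b\ge2q\log n$, and $b^3/n^2\to0$.

**Assumption 3.** $X^\top\Sigma^{-1}X\succeq(N/C_0)I$ and $\|\beta\|\le C_0$.

**Assumption 4.** $0\le\lambda\le C_0\,\ell_{\min}(\Sigma)$ and $\limsup d(\lambda)<1$.

For a single model, Assumption 1 bounds the largest canonical correlation between two windows. It holds with $q=T+q_0$ if values more than $q_0$ steps apart are independent. When $\lambda=0$, the eigenvalues of $\Sigma$ are unrestricted.

**Theorem 1.** *Under Assumptions 1–4, there are deterministic matrices $\Xi$ such that*

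$$\Xi^{-1/2}(\hat\beta-\beta)\xrightarrow{\mathcal D}\mathcal N(0,I_p),\qquad \Xi^{-1/2}\hat\Xi\,\Xi^{-1/2}\xrightarrow{P}I_p,$$

*and*

$$\Xi_*(\lambda)\preceq\Xi\preceq\frac{\Xi_*(\lambda)}{1-d(\lambda)}.$$

*If $d(\lambda)\to0$, the same holds with $\hat A$ replaced by $I$, and the conditions on $b$ may be replaced by $q(\log n)^3/n\to0$.*

The matrix $\Xi$ is given explicitly in (A.6). It follows that the intervals $\hat\beta_i\pm z_{1-\alpha/2}(\hat\Xi_{ii})^{1/2}$ and the region

$$\{\beta:(\hat\beta-\beta)^\top\hat\Xi^{-1}(\hat\beta-\beta)\le\chi_p^2(1-\alpha)\}$$

have asymptotic coverage $1-\alpha$. The theorem holds along every sequence of models satisfying the assumptions, so its conclusions are uniform over such models.

The next result shows that $\tau$ is small in familiar cases. The reason is that the window sequence has dimension $ST$, while its spectral density has rank at most $S$.

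**Proposition 1.** *Suppose that all runs have the same law and Assumption 1 holds.*

*(a) Always $1\le\tau\le3C_0q/T$.*

*(b) If values more than $q_0$ steps apart are independent, then $\tau\le1+q_0/T$.*

*(c) For a stable first-order vector autoregression whose transition matrix has eigenvalues $\rho_1,\dots,\rho_S$,*

$$\tau\le1+\frac2{ST}\sum_{i=1}^S\frac{|\rho_i|}{1-|\rho_i|}.$$

### 2.4 Minimax Optimality

Take $K=1$ and consider one scaling factor, say $\beta_1$. Let $\mathcal P(\tau_0)$ be the set of all $\beta$, $X$ and stationary Gaussian laws that satisfy Assumptions 1 and 3, with a given $q$, and have $\tau\le\tau_0$. Let $\sigma_*^2$ be the first diagonal entry of $\Xi_*(0)$.

TLS estimators need not have moments, so we measure error by tail probabilities. For $z>0$, define

$$\operatorname{Risk}(z)=\inf_{\check\beta_1}\ \sup_{\mathcal P(\tau_0)}\mathbb P\big(|\check\beta_1-\beta_1|>z\sigma_*\big).$$

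The infimum is over all measurable functions of $Y$, $\tilde X$ and the control data. Write $\operatorname{tail}(z)=\mathbb P(|\mathcal N(0,1)|>z)$. A normal estimator with variance $\sigma_*^2/(1-d)$ has risk $\operatorname{tail}(z\sqrt{1-d})$.

**Theorem 2.** *Let Assumption 2 hold, with $N/n\to\gamma\in(0,\infty)$ and $q/T\to\infty$. For every fixed $\tau_0>1$ and $z>0$,*

$$\operatorname{Risk}(z)\longrightarrow\operatorname{tail}\Big(z\sqrt{(1-\tau_0\gamma)_+}\Big).$$

*If $\tau_0\gamma<1$, the estimator $\hat\beta_1$ with $\lambda=0$ attains this limit.*

*The lower bound remains true when $(\beta,X)$ is confined to arbitrarily small neighborhoods of given points $(\beta_0,X_0)$, provided that $\|\beta_0\|<C_0$ and the last time slice of $X_0$ has rank $p$.*

One estimator is thus minimax for all $\tau_0$ and $z$ at once. There is also a sharp threshold at $n=\tau_0N$. Below it, no estimator stays within a bounded multiple of $\sigma_*$ over the class. The ratio $q/T$ may diverge arbitrarily slowly.

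For comparison, we solve the same problem in the sampling model of Li and Li (2025).

**Theorem 3.** *Replace the control run by $m$ independent $\mathcal N(0,\Sigma)$ vectors. Let $S\to\infty$, $q\ge2T$ and $N/m\to c\in(0,\infty]$. For every fixed $\tau_0>1$ and $z>0$,*

$$\operatorname{Risk}(z)\longrightarrow\operatorname{tail}\Big(z\sqrt{(1-c)_+}\Big).$$

Knowing that $\Sigma$ is block Toeplitz therefore gives no worst-case gain over the ordinary sample covariance. The gain in Theorem 2 comes from the windows that cross segment boundaries.

## 3 Implications for Fingerprinting Mean Temperature Changes

Suppose that the memory of internal variability is no longer than the record, and that one control run is as long as $m$ records. Then $n=(m-1)T+1$ and $\tau\le2$, so

$$d(0)\le\frac{2S}{m-1}.$$

This bound does not involve $T$. Passing from decadal to annual means leaves it unchanged, whereas adding grid boxes increases it. With $q=2T$, the bandwidth conditions can be met whenever $T(\log n)^3=o(m^2)$.

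If $S/m\to\gamma$, the minimax factor for this class lies between $1/(1-\gamma)_+$ and $1/(1-2\gamma)_+$. The lower bound is proved at the end of Step 4 in Section A.6. Hence the known-covariance precision is attainable uniformly over the class exactly when $S/m\to0$. In particular, it is attainable in the regime $N/m\to c<\infty$ of Li and Li (2025) as soon as $T\to\infty$.

Their global analysis has $N=696$ and uses 181 segments of 14 five-year means, cut from 29 runs. Its aspect ratio is $N/m=3.85$. The same runs contain at least $14(181-29)+29=2157$ windows, which gives $N/n\le0.33$. This is only a count of windows; $\tau$ has not been computed for these data.

The cost can be assessed from the runs themselves. The proof of Theorem 1 bounds the variance inflation by $1/\ell_{\min}(A_0)$, for a matrix $A_0$ that $\hat A$ estimates consistently in operator norm. Masking and centering are also covered. After redundant coordinates are removed, a fixed linear map of the windows is again a stationary Gaussian sequence, and the proof uses no other structure.

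## 4 Discussion

The worst-case cost of estimating internal variability from an uncut run is governed by $\tau S/m$. A concave program attains this cost and supplies the variance correction needed for valid intervals. For the resolution question of Li and Li (2025), the answer is that covariance estimation limits spatial resolution and leaves temporal resolution essentially free. The noise in the fingerprints, which enters through $\Xi_*$, remains a separate consideration.

The results have several limits. They are asymptotic and Gaussian, and no simulation study or reanalysis is reported here. The bandwidth requires an upper bound on the memory. Differences among models are allowed, but their pooled covariance must match that of the errors in (1).

The least favorable covariances are ill-conditioned. If the condition number is known to be small, shrinkage or averaging along diagonals can beat the bounds of Theorems 2 and 3; see Eldar et al. (2020) for Toeplitz estimation in absolute error. The exact constant for uncut runs under such a restriction is not determined here.

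## Supplementary Materials

## A Proofs of the Main Text

The symbols $C,c_1,c_2$ denote positive constants that do not depend on $n$. Statements are understood for large $n$.

### A.1 Technical Lemmas

Let $B_0,B_1,\dots$ be finitely many real symmetric $r\times r$ matrices. Let the $g_i$ be independent standard normal variables and the $s_i$ a free semicircular family. Put

$$\mathcal L=B_0+\sum_{i\ge1}g_iB_i,\qquad \mathcal L_f=B_0\otimes1+\sum_{i\ge1}B_i\otimes s_i .$$

Write $\mathbb E_f$ for the tracial state applied to the second factor.

**Lemma S1** (Bandeira et al., 2023, Theorems 2.1 and 2.8). *Suppose that $\|\sum_{i\ge1}B_i^2\|\le1$ and that the covariance matrix of the entries of $\mathcal L$ has norm at most $w$.*

*(i) With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal L$ is within $C\{w^{1/4}(\log r)^{3/4}+w^{1/2}t\}$ of the spectrum of $\mathcal L_f$.*

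*(ii) For every complex matrix $\Lambda$ with $\operatorname{Im}\Lambda\succ0$,*

$$\|\mathbb E(\Lambda-\mathcal L)^{-1}-\mathbb E_f(\Lambda-\mathcal L_f)^{-1}\|\le w\,\|(\operatorname{Im}\Lambda)^{-5}\|.$$

We also use the Gaussian Poincaré inequality, and the fact that an $L$-Lipschitz real function, applied to symmetric matrices, is $L$-Lipschitz in Frobenius norm.

### A.2 Preliminary Results

Let $G$ be an $N\times n$ matrix with centered, jointly Gaussian entries, where $N\le Cn$. Define

$$\Psi(B)=\mathbb E\,GBG^\top,\qquad\Phi(B)=\mathbb E\,G^\top BG,\qquad R=\Psi(I),\qquad H=\Phi(I).$$

The maps $\Psi$ and $\Phi$ preserve positive semidefiniteness and are adjoint for the Frobenius inner product. Assume that

$$R\preceq I,\qquad \limsup\|H\|<1,\qquad \|\operatorname{Cov}(\operatorname{vec}G)\|\le v,\qquad n^{-1}\le v=o\{(\log n)^{-3}\}. \tag{A.1}$$

For $A\succ0$, set

$$\mathcal L(A)=\begin{pmatrix}I-R&G\\G^\top&-A\end{pmatrix}.$$

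When this matrix is invertible,

$$\mathcal L(A)^{-1}=\begin{pmatrix}W&WGA^{-1}\\A^{-1}G^\top W&-P\end{pmatrix}, \tag{A.2}$$

where

$$W=W(A)=(I-R+GA^{-1}G^\top)^{-1},\qquad P=P(A)=A^{-1}-A^{-1}G^\top WGA^{-1}.$$

Since $I-R\succeq0$, we have $P\succeq0$.

Put $A_0=I-H$ and $J=\operatorname{diag}(I_N,-I_n)$. For block diagonal matrices, define

$$\mathcal C\{\operatorname{diag}(B',B'')\}=\operatorname{diag}\{\Psi(B''),\Phi(B')\}.$$

**Lemma S2.** *Under (A.1), there is a symmetric random matrix $\mathcal R$ with $\|\mathcal R\|\le C$ that equals $\mathcal L(A_0)^{-1}$ on an event $\mathcal E$ of probability at least $1-n^{-2}$. For deterministic $E$ and deterministic symmetric block diagonal $B$:*

*(a) $\|\mathbb E\mathcal R-J\|\le Cv$;*

*(b) $\|\mathbb E\,\mathcal RB\mathcal R-\sum_{j\ge0}\mathcal C^j(B)\|\le Cv\|B\|$;*

*(c) $\operatorname{Var}\operatorname{tr}(E\mathcal R)\le Cv\|E\|_F^2$ and $\operatorname{Var}\operatorname{tr}(E\mathcal RB\mathcal R)\le Cv\|B\|^2\|E\|_F^2$.*

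*Proof.* Write $G=\sum_i g_iG_i$, so that $\mathcal L=\mathcal L(A_0)$ has coefficients

$$B_i=\begin{pmatrix}0&G_i\\G_i^\top&0\end{pmatrix},\qquad B_0=\operatorname{diag}(I-R,\,H-I)=J+\mathcal C(J).$$

For block diagonal $B$ we have $\sum_{i\ge1} B_iBB_i=\mathcal C(B)$. Moreover,

$$\mathcal C(I)=\operatorname{diag}(R,H)\preceq I,\qquad \mathcal C^2(I)=\operatorname{diag}\{\Psi(H),\Phi(R)\}\preceq\|H\|I.$$

Lemma S1 therefore applies with $w=2v$.

We first invert $\mathcal L_f$ by a Fock space factorization in the spirit of Lehner (1999). Realize $s_i=l_i+l_i^*$, where the $l_i$ are creation operators on the full Fock space with vacuum vector $\Omega_0$. Thus $l_i^*l_j=\delta_{ij}$, $l_i^*\Omega_0=0$, and $\mathbb E_f$ is the vacuum expectation.

Put $\ell=\sum_{i\ge1}B_i\otimes l_i$. Then $\ell^*B\ell=\mathcal C(B)$, and hence

$$(1+J\ell)^*J(1+J\ell)=J+\mathcal C(J)+\ell+\ell^*=\mathcal L_f .$$

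Since $JBJ=B$, we also have $\{(J\ell)^j\}^*B(J\ell)^j=\mathcal C^j(B)$. Taking $B=I$ gives $\|(J\ell)^j\|^2\le\|H\|^{\lfloor j/2\rfloor}$. The Neumann series shows that $1+J\ell$ is invertible, and so $\|\mathcal L_f^{-1}\|\le1/(2c_1)$ for some $c_1>0$.

Because $\ell^*$ annihilates vectors of the form $x\otimes\Omega_0$,

$$\mathcal L_f^{-1}(x\otimes\Omega_0)=\sum_{j\ge0}(-J\ell)^j(Jx\otimes\Omega_0).$$

The $j$th term lies in the $j$th level of the Fock space, and different levels are orthogonal. Therefore

$$\mathbb E_f\mathcal L_f^{-1}=J,\qquad\mathbb E_f(\mathcal L_f^{-1}B\mathcal L_f^{-1})=\sum_{j\ge0}\mathcal C^j(B). \tag{A.3}$$

Let $\mathcal E$ be the event that $\mathcal L$ has no eigenvalue in $(-c_1,c_1)$. Lemma S1(i), with $t^2=2\log n$, gives $\mathbb P(\mathcal E)\ge1-n^{-2}$.

Define $\mathcal R=\varphi(\mathcal L)$, where $\varphi(x)=x/\max(x^2,c_1^2)$. The function $\varphi$ is bounded and Lipschitz. The map $(g_i)\mapsto\mathcal L$ is $\sqrt{2v}$-Lipschitz in Frobenius norm. The Poincaré inequality now proves (c).

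For (a) and (b), first let $I\preceq B\preceq3I$. The function

$$\chi(z)=\mathbb E\{(zB-\mathcal L)^{-1}1_{\mathcal E}\}-\mathbb E_f(zB-\mathcal L_f)^{-1}$$

is analytic for $|z|<c_1/3$. For nonreal $z$, Lemma S1(ii) and its adjoint give

$$\|\chi(z)\|\le2v|\operatorname{Im}z|^{-5}+n^{-2}|\operatorname{Im}z|^{-1}.$$

On the circle $|z|=\rho=c_1/4$ we have $|z^2-\rho^2|=2\rho|\operatorname{Im}z|$. Thus $(z^2-\rho^2)^5\chi(z)$ has norm at most $Cv$ on this circle. Cauchy's estimates for this product give $\|\chi(0)\|+\|\chi'(0)\|\le Cv$.

Together with (A.3), this proves (a) and (b) for such $B$, since the complement of $\mathcal E$ contributes only $O(n^{-2})$. For a general $B$ with $\|B\|\le1$, write $B=(B+2I)-2I$. ∎

### A.3 Consistency of the Weighting and Concentration of Quadratic Forms

In this section and the next, take $G=n^{-1/2}W_\lambda^{1/2}Z$. Then

$$R=\Sigma W_\lambda,\qquad I-R=\lambda W_\lambda,\qquad\hat\Sigma(A)^{-1}=W_\lambda^{1/2}W(A)W_\lambda^{1/2}.$$

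The matrix $H$ is block diagonal. Its $k$th block is Toeplitz with entries $n^{-1}\operatorname{tr}\{W_\lambda\Gamma_k(j)\}$, so $\|H\|\le d(\lambda)$.

Summing Assumption 1 over lags bounds $\|\operatorname{Cov}(\operatorname{vec}G)\|$ by $v=3C_0q/n$. Hence (A.1) holds, and $v\le Cb/n$.

On $\mathcal E$, the resolvent identity gives, for a small constant $c_2$,

$$\|A-A_0\|\le c_2\quad\Longrightarrow\quad A\succ0\ \text{ and }\ \|\mathcal L(A)^{-1}-\mathcal L(A_0)^{-1}\|\le C\|A-A_0\|. \tag{A.4}$$

In the moment calculations below, blocks of $\mathcal L(A_0)^{-1}$ stand for the corresponding blocks of $\mathcal R$.

**Lemma S3.** *With probability tending to one, $\hat A$ exists and is unique. Moreover, $\|\hat A-A_0\|\to0$ in probability.*

*Proof.* Work on $\mathcal E$. There $\hat\Sigma(A_0)$ is invertible, and so is $\hat\Sigma(A)$ for every $A\succ0$. Up to an additive constant, $Q(A)=\log|\det\mathcal L(A)|-\operatorname{tr}A$. By (A.2), its first two derivatives in a symmetric direction $\Delta$ are

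$$\operatorname{tr}[\{P(A)-I\}\Delta]\qquad\text{and}\qquad-\operatorname{tr}\{P(A)\Delta P(A)\Delta\}.$$

Since $P(A)\succeq0$, the function $Q$ is concave.

Let $E_1,\dots,E_{K(b+1)}$ be the orthonormal basis of $\mathcal A$ formed by the normalized indicators of one absolute lag in one run. Since $b=o(n_k)$, we have $\|E_i\|\le Cn^{-1/2}$. Hence

$$\|\Delta\|\le C\sqrt{b/n}\,\|\Delta\|_F\qquad\text{for }\Delta\in\mathcal A. \tag{A.5}$$

Let $A_1\in\mathcal A$ be $A_0$ with all lags beyond $b$ set to zero. Assumptions 1 and 2 give

$$\|A_1-A_0\|_F^2\le Cnq\exp(-2b/q)\le Cn^{-2}.$$

*Gradient.* Write $P_0=P(A_0)$. By Lemma S2(a) and (c),

$$\mathbb E\sum_i[\operatorname{tr}\{E_i(P_0-I)\}]^2\le\|\mathbb EP_0-I\|_F^2+Cbv\le C(nv^2+bv)\le Cb^2/n .$$

By (A.4), $\|P(A_1)-P_0\|_F\le Cn^{-1/2}$. So the gradient of $Q$ on $\mathcal A$, evaluated at $A_1$, has norm $O_P(b/\sqrt n)$.

*Curvature.* Apply Lemma S2(b) with $B=\operatorname{diag}(0,\Delta)$, where $\Delta\in\mathcal A$. The map $\Phi\Psi=\Psi^*\Psi$ is positive semidefinite for the Frobenius inner product. Therefore

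$$\mathbb E\operatorname{tr}(P_0\Delta P_0\Delta)\ge\sum_{j\ge0}\langle\Delta,(\Phi\Psi)^j\Delta\rangle-Cv\|\Delta\|\sqrt n\,\|\Delta\|_F\ge(1-Cv\sqrt b)\|\Delta\|_F^2 .$$

Here $v\sqrt b\le Cb^{3/2}/n\to0$.

By Lemma S2(c), each number $\operatorname{tr}(E_iP_0E_jP_0)$ has variance at most $Cv/n$. The matrix of these numbers thus differs from its mean by a matrix with expected squared Frobenius norm at most $Cb^2v/n\to0$.

Combine this with (A.4), decreasing $c_2$ if necessary. With probability tending to one,

$$\operatorname{tr}\{P(A)\Delta P(A)\Delta\}\ge\tfrac12\|\Delta\|_F^2\qquad\text{for all }\Delta\in\mathcal A\text{ and }\|A-A_0\|\le c_2 .$$

*Conclusion.* Fix a small $\varepsilon>0$. Consider the Frobenius ball in $\mathcal A$ with center $A_1$ and radius $\varepsilon\sqrt{n/b}$. By (A.5), it lies within operator distance $C\varepsilon+C/n\le c_2$ of $A_0$. On its boundary,

$$Q(A)-Q(A_1)\le\varepsilon\,O_P(\sqrt b)-\frac{\varepsilon^2n}{4b}.$$

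Since $b^3/n^2\to0$, this is negative with probability tending to one. Then $Q$ has a strict local maximum inside the ball, which by concavity is its unique global maximum. As $\varepsilon$ is arbitrary, the lemma follows. ∎

Define

$$V=\sum_{j\ge0}(\Psi\Phi)^j(R).$$

Since $\Psi\Phi(R)\preceq\Psi(H)\preceq\|H\|R$, we have

$$R\preceq V\preceq\frac{R}{1-\|H\|}=\frac{R}{\ell_{\min}(A_0)}\preceq\frac R{1-d(\lambda)}.$$

**Lemma S4.** *Let $A$ be any symmetric random matrix with $\|A-A_0\|\to0$ in probability. Put*

$$W=W(A),\qquad V_1=WRW,\qquad V_2=WGA^{-2}G^\top W.$$

*These three matrices have norm $O_P(1)$. For deterministic $E$ of nuclear norm at most one, the quantities $\operatorname{tr}\{E(W-I)\}$, $\operatorname{tr}\{E(V_1-V)\}$ and $\operatorname{tr}\{E(V_2-V)\}$ tend to zero in probability.*

*Proof.* The matrix $W$ is the upper left block of $\mathcal L(A)^{-1}$. The matrices $V_1$ and $V_2$ are the upper left blocks of $\mathcal L(A)^{-1}B\mathcal L(A)^{-1}$ for $B=\operatorname{diag}(R,0)$ and $B=\operatorname{diag}(0,I)$, respectively. By (A.4), it suffices to treat $A=A_0$.

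Since $\mathcal C\{\operatorname{diag}(0,I)\}=\operatorname{diag}(R,0)$, the series in Lemma S2(b) has upper left block $V$ for both choices of $B$. Lemma S2 bounds the norms, and shows that each of the three traces has mean and variance $O(v)$. ∎

### A.4 Proof of Theorem 1

Lemma S3 allows us to apply Lemma S4 with $A=\hat A$. If $d(\lambda)\to0$, then $\|I-A_0\|\to0$, so Lemma S4 applies with $A=I$ and only (A.1) is needed. The rest of the proof is the same in both cases.

Premultiply $Y$, $X$ and $\tilde X$ by $W_\lambda^{1/2}$, keeping their names. The error covariance becomes $R$, with $(1+C_0)^{-1}I\preceq R\preceq I$. The weight becomes $W$, and $F=X^\top X\succeq(N/C)I$. Define

$$\Omega=X^\top VX+\operatorname{tr}(VR)D_\beta,\qquad\Xi=s^2F^{-1}\Omega F^{-1}. \tag{A.6}$$

Replacing $V$ by $R$ in (A.6) gives $\Xi_*(\lambda)$. The bounds on $V$ therefore prove the stated bounds on $\Xi$. They also give $F/C\preceq\Omega\preceq CF$.

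Put

$$r=Y-\tilde X\beta,\qquad \bar X=\tilde X+r\beta^\top D/s^2.$$

A covariance calculation shows that $r\sim\mathcal N(0,s^2R)$ is independent of $\bar X$, and that $\operatorname{vec}(\bar X-X)\sim\mathcal N(0,D_\beta\otimes R)$.

Let $B$ be a symmetric function of the control runs with $\|B\|=O_P(1)$. Given the runs, the quadratic forms in the errors with matrix $B$ have variance $O(N\|B\|^2)$. Also, $XF^{-1/2}$ has orthonormal columns. It follows that

$$F^{-1/2}\{\bar X^\top B\bar X-X^\top BX-\operatorname{tr}(BR)D_\beta\}F^{-1/2}=O_P(N^{-1/2}).$$

The same holds with $(\tilde X,D)$ in place of $(\bar X,D_\beta)$. Similarly, $r^\top Br/s^2=\operatorname{tr}(BR)+O_P(\sqrt N)$.

Set

$$\mu=r^\top Wr/s^2,\qquad M=\tilde X^\top W\tilde X-\mu D,\qquad g=\bar X^\top Wr.$$

Apply Lemma S4 with rank-one matrices $E$ and with $E=R/N$. Together with the preceding estimates, this gives

$$F^{-1/2}MF^{-1/2}\xrightarrow{P}I,\qquad F^{-1/2}(\bar X^\top V_i\bar X-\Omega)F^{-1/2}\xrightarrow{P}0,\quad i=1,2. \tag{A.7}$$

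Given $\bar X$ and the control runs, $g$ is centered normal with covariance $s^2\bar X^\top V_1\bar X$. Hence $(s^2\Omega)^{-1/2}g\to\mathcal N(0,I_p)$ in distribution.

At the point $\beta+h$, criterion (2) equals

$$\mu+\frac{h^\top Mh-2h^\top g}{1+(\beta+h)^\top D(\beta+h)}.$$

When $M\succ0$, this is at most $\mu$ only on a compact ellipsoid. So the minimum is attained, and

$$0\le\mu-\hat\mu\le g^\top M^{-1}g=O_P(1).$$

In particular, $F^{-1/2}\hat MF^{-1/2}\to I$ in probability. The first-order condition reads $\hat M(\hat\beta-\beta)=g+(\hat\mu-\mu)D\beta$. Therefore

$$F^{1/2}(\hat\beta-\beta)=F^{-1/2}g+o_P(1),$$

which proves asymptotic normality with covariance (A.6).

Finally, $\hat\beta-\beta=O_P(N^{-1/2})$, $\|\tilde X(\hat\beta-\beta)\|=O_P(1)$ and $\|r\|=O_P(\sqrt N)$. Hence $\hat s^2-s^2\to0$ in probability and $\|\hat X-\bar X\|_F=O_P(1)$. In the present coordinates, the middle factor of (4) is $\hat X^\top V_2\hat X$. Consistency of $\hat\Xi$ now follows from (A.7) with $i=2$. ∎

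### A.5 Proof of Proposition 1

Let

$$f(\theta)=\sum_j\Sigma^{-1/2}\Gamma(j)\Sigma^{-1/2}e^{-\mathrm ij\theta}.$$

This matrix is positive semidefinite, its average over $\theta$ is $I$, and $\tau=\max_\theta\operatorname{tr}f(\theta)/N$. Thus $\tau\ge1$.

The window sequence is a linear filter of an $S$-dimensional sequence, so $f(\theta)$ has rank at most $S$. Hence $\tau\le\max_\theta\|f(\theta)\|/T$. Assumption 1 gives $\|f(\theta)\|\le3C_0q$, which proves (a).

For (b), let $x$ be a complex unit vector. Then $x^*f(\theta)x$ is a nonnegative trigonometric polynomial with mean one and degree at most $T+q_0-1$. By the Fejér–Riesz factorization and the Cauchy–Schwarz inequality, it is at most $T+q_0$.

For (c), note that $\operatorname{tr}\{\Sigma^{-1}\Gamma(j)\}$ is unchanged by an invertible linear map of the windows. Map each window to its first value and the following $T-1$ innovations. The covariance becomes block diagonal. For $j\neq0$, only the first block contributes to the trace, which equals $\sum_i\rho_i^{|j|}$. Summing absolute values proves (c). ∎

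### A.6 Proofs of Theorem 2 and Theorem 3

The upper bound in Theorem 2 is trivial if $\tau_0\gamma\ge1$. Otherwise, apply Theorem 1 with $\lambda=0$ along a sequence of nearly least favorable elements of $\mathcal P(\tau_0)$.

For the lower bound, we embed a linear regression with almost $N$ unknown coefficients in the stationary process. Each complete window supplies one equation. We then put a diffuse Gaussian prior on the coefficients, a standard device for regression lower bounds (e.g., Mourtada, 2022). Note that $S\to\infty$, since $T/n\to0$ and $\gamma>0$.

**Step 1: Least favorable processes.** An invertible change of spatial coordinates, applied at every time step, preserves $\mathcal P(\tau_0)$ and $\Xi_*(0)$. Name the spatial coordinates $(y,w,u)\in\mathbb R\times\mathbb R\times\mathbb R^{S-2}$, and put $N'=(S-2)T$. Choose these coordinates so that:

- the row of $X_0$ for $y$ at the last time is $e_1^\top=(1,0,\dots,0)$;
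- the row of $X_0$ for $w$ at the first time is zero;
- the $N'\times p$ matrix $X_u$ of all $u$-rows satisfies $X_u^\top X_u\succeq NI$.

This is possible once $S\ge p+2$. The functional defining $y$ exists by the rank condition. The functionals that annihilate the first time slice form a space of dimension at least two, so one of them is independent of $y$. The remaining functionals can be chosen generically and then scaled up.

Fix $\varepsilon>0$ and an even, nonnegative trigonometric polynomial $\phi$ with mean one and $\max\phi<\tau_0$. Normalize spectral densities so that their mean is the variance. Take the following independent stationary Gaussian sequences:

- $w_t$, standard white noise;
- the $S-2$ coordinates of $u_t$, each with spectral density $\phi(T\theta)$;
- $\xi_t$, with spectral density $\phi(T\theta)+\varepsilon$.

Their autocovariances vanish unless the lag is a multiple of $T$. In particular, the window $\mathbf u_t=(u_{t-T+1},\dots,u_t)$ is $\mathcal N(0,I_{N'})$.

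For $a\in\mathbb R^{N'}$ and $\sigma>0$, let $U_t=(y_t,w_t,u_t)$, where

$$y_t=w_{t-T+1}+\sigma(a^\top\mathbf u_t+\xi_t).$$

For $h\in\mathbb R$ and $\zeta\in\mathbb R^p$, let $\beta=\beta_0+\sigma he_1$, and obtain $X$ by adding $\sigma\zeta^\top$ to the last $y$-row of $X_0$. With $\kappa=\log N$, use the independent priors

$$(h,\zeta)\sim\mathcal N(0,\kappa I_{p+1}),\qquad a\sim\mathcal N(0,\kappa I_{N'}/N').$$

We let $\sigma\to0$ for fixed $n$, and only then let $n\to\infty$.

**Step 2: Membership in the class and the size of $\sigma_*$.** Fix $(h,\zeta,a)$. Windows more than $(\deg\phi+2)T$ steps apart are independent. Since this number is at most $q$ and $C_0\ge3$, Assumption 1 holds. For small $\sigma$, Assumption 3 also holds, because $X^\top\Sigma^{-1}X\succeq X_u^\top X_u$.

In each window, replace the last entry $y_t$ by

$$(y_t-w_{t-T+1})/\sigma-a^\top\mathbf u_t=\xi_t .$$

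This is an invertible linear map. As $\sigma\to0$, the transformed window converges in mean square, up to ordering, to $(w_{t-2T+2},\dots,w_t,\mathbf u_t,\xi_t)$. The limit has a nonsingular diagonal covariance matrix. Therefore

$$\tau\longrightarrow\frac1N\max_\theta\Big\{2T-1+N'\phi(\theta)+\frac{\phi(\theta)+\varepsilon}{1+\varepsilon}\Big\}\le\max\phi<\tau_0 .$$

For small $\sigma$, the model thus belongs to $\mathcal P(\tau_0)$, and $(\beta,X)$ lies in the prescribed neighborhood.

The coordinate $\xi_t$ is independent of the rest of the transformed window. The corresponding row of the transformed $X$ is $x^\top$, where

$$x=e_1/\sigma+x_0,\qquad x_0=\zeta-X_u^\top a.$$

Hence $F=xx^\top/(1+\varepsilon)+F_1$. Here $F_1\succeq X_u^\top X_u\succeq NI$, and $F_1$ has a finite limit as $\sigma\to0$. The Sherman–Morrison formula gives $x^\top F^{-1}x\le1+\varepsilon$ and $F^{-1}x\to0$.

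Put $\rho=x_0^\top(X_u^\top X_u)^{-1}x_0$ and $s_0^2=1+\beta_0^\top D\beta_0$. We have $e_1=\sigma(x-x_0)$ and $\Xi_*(0)\preceq s^2(F^{-1}+NF^{-2})$, while $NF^{-2}\preceq F^{-1}$. It follows that

$$\limsup_{\sigma\to0}\ \sigma_*^2/\sigma^2\le s_0^2(1+\varepsilon+2\rho).$$

The prior mean of $\rho$ is at most $2p\kappa/N'$, which tends to zero. Thus, in the iterated limit, the prior probability tends to one that the model is admissible and

$$\sigma_*\le\sigma s_0\sqrt{1+2\varepsilon}. \tag{A.8}$$

**Step 3: The limiting regression.** We now transform the data by an invertible map that does not involve $(h,\zeta,a)$. In the control run, replace $y_t$ by $(y_t-w_{t-T+1})/\sigma$ for $1\le t\le n$. Do the same to the last $y$-entry of $Y-X_0\beta_0$ and of each column of $\tilde X-X_0$.

For fixed $(h,\zeta,a)$, the mean and covariance of the transformed data converge as $\sigma\to0$, and the limiting covariance is nonsingular. The laws therefore converge in total variation. By dominated convergence, so do the joint laws of parameters and data.

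Apart from independent noise, the limiting data consist of

$$\big(\mathbf u_t,\ a^\top\mathbf u_t+\xi_t\big)_{t\le n},\qquad \mathbf u^{(0)},\dots,\mathbf u^{(p)},$$

and

$$o_0=h+\beta_0^\top\zeta+\nu_0,\qquad o_i=\zeta_i+D_{ii}^{1/2}\nu_i,\quad i=1,\dots,p.$$

Here $\nu_i=a^\top\mathbf u^{(i)}+\xi^{(i)}$, and the pairs $(\mathbf u^{(i)},\xi^{(i)})$ are independent copies of $(\mathbf u_1,\xi_1)$.

Let $\mathbf U=(\mathbf u_1,\dots,\mathbf u_n)$, and let $\Gamma_u$ be the $n\times n$ covariance matrix of one coordinate of $u_1,\dots,u_n$. Given the control data, $a$ is normal with covariance

$$\Sigma_a=\{\mathbf U(\Gamma_u+\varepsilon I)^{-1}\mathbf U^\top+(N'/\kappa)I\}^{-1}.$$

Given also the $\mathbf u^{(i)}$, the vector $\nu$ is normal and independent of $(h,\zeta)$. Its covariance is

$$\Sigma_\nu=(1+\varepsilon)I+\big(\mathbf u^{(i)\top}\Sigma_a\mathbf u^{(j)}\big)_{i,j=0}^p .$$

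Suppose that, for a constant $\omega>0$,

$$\Sigma_\nu\succeq(1+\omega\gamma)I\quad\text{with probability tending to one.} \tag{A.9}$$

The vector $(o_0-\sum_i\beta_{0i}o_i,\,o_1,\dots,o_p)$ equals $(h,\zeta)$ plus normal noise with known mean. Under (A.9), the noise covariance dominates a bounded positive definite matrix $\Lambda$ with $\Lambda_{11}=(1+\omega\gamma)s_0^2$.

The posterior of $(h,\zeta)$ is therefore normal, with covariance at least $(\Lambda^{-1}+I/\kappa)^{-1}=\Lambda+O(1/\kappa)$. Among intervals of a given length, a normal law gives most mass to the one centered at its mean. Since $\beta_1=\beta_{01}+\sigma h$ and maximal risk dominates average risk, (A.8) yields

$$\liminf\operatorname{Risk}(z)\ge\operatorname{tail}\Big(z\sqrt{\frac{1+2\varepsilon}{1+\omega\gamma}}\Big). \tag{A.10}$$

**Step 4: The posterior variance.** We show that (A.9) holds whenever

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\omega\phi(\theta)}{(1+\omega\gamma)\phi(\theta)+\varepsilon}\,d\theta<1. \tag{A.11}$$

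Put $\gamma_n=N'/n$, so that $\gamma_n\to\gamma$. Apply Section A.2 to

$$G=n^{-1/2}\mathbf U\Theta^{1/2},\qquad\Theta=\omega\{(1+\omega\gamma_n)\Gamma_u+\varepsilon I\}^{-1}.$$

We check the three matrix conditions in (A.1).

First, $\mathbb E\mathbf U^\top\mathbf U=N'\Gamma_u$. Thus $H=\gamma_n\Gamma_u\Theta$, and $\|H\|\le\omega\gamma_n/(1+\omega\gamma_n)$.

Second, $\Theta_{st}=0$ unless $T$ divides $s-t$. Distinct rows of $\mathbf U$ either come from independent coordinates or are shifted by fewer than $T$ steps. Hence $R=\psi I$, where $\psi=\operatorname{tr}(\Gamma_u\Theta)/n$. Grouping times by residue modulo $T$ makes $\Gamma_u$ a direct sum of Toeplitz matrices with symbol $\phi$, whose sizes tend to infinity. By Szegő's limit theorem, $\psi$ converges to the left side of (A.11).

Third, each scalar entry of the sequence $u_t$ appears at most $T$ times in $\mathbf U$, and $\|\Theta\|\le\omega/\varepsilon$. So we may take $v=CT/n$.

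In this case $A_0=(\Gamma_u+\varepsilon I)\Theta/\omega$, and therefore

$$W(A_0)=\Big\{(1-\psi)I+\frac\omega n\mathbf U(\Gamma_u+\varepsilon I)^{-1}\mathbf U^\top\Big\}^{-1}.$$

For large $n$ we have $\omega\gamma_n/\kappa\le1-\psi$, so $\Sigma_a\succeq(\omega/n)W(A_0)$. By Lemma S2, $\|W(A_0)\|=O_P(1)$ and $\operatorname{tr}W(A_0)/N'\to1$ in probability. The $\mathbf u^{(i)}$ are independent standard normal vectors, independent of $\mathbf U$. Hence

$$\frac\omega n\big(\mathbf u^{(i)\top}W(A_0)\mathbf u^{(j)}\big)_{i,j}\xrightarrow{P}\omega\gamma I .$$

Since $\varepsilon>0$, this proves (A.9).

Now take any $\omega>0$ with $\omega/(1+\omega\gamma)<\tau_0$, and choose $\tau_1$ with

$$\max\{1,\ \omega/(1+\omega\gamma)\}<\tau_1<\tau_0.$$

Let $\phi$ be a Fejér mean of the function $\tau_1\mathbf 1\{|\theta|\le\pi/\tau_1\}$. It is even and nonnegative, has mean one, and is at most $\tau_1$. As its degree grows, the left side of (A.11) tends to

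$$\frac{\omega}{(1+\omega\gamma)\tau_1+\varepsilon}<1.$$

So (A.11) holds for some fixed degree, and (A.10) follows. The supremum of $1+\omega\gamma$ over the permitted $\omega$ is $1/(1-\tau_0\gamma)_+$. Letting $\varepsilon\to0$ completes the proof of Theorem 2.

The choice $\phi\equiv1$ needs only $q\ge2T$ and gives processes with memory less than $T$. It satisfies (A.11) whenever $\omega(1-\gamma)\le1$. This proves the lower bound $1/(1-\gamma)_+$ used in Section 3.

**Step 5: Independent segments.** For Theorem 3, take $\phi\equiv1$. A segment of length $T$ contains one complete window, so Steps 1–3 give the same regression with $m$ independent equations.

If $c<\infty$, Step 4 applies with $n=m$, $\gamma=c$, $\Gamma_u=I_m$ and $v=C/m$. Condition (A.11) holds whenever $\omega(1-c)\le1$, and (A.10) gives the required lower bound. If $c=\infty$, give the estimator additional segments until $m=N$. This cannot increase the minimax risk, and the case $c=1$ shows that the risk still tends to one.

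The upper bound is trivial for $c\ge1$. For $c<1$, regard the segments as one temporally independent run with $N$ grid boxes and windows of length one. Theorem 1 then applies with $q=1$, $b=\lceil2\log m\rceil$ and $d(0)=N/m$. ∎
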